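# Universal Observables for Non-invertible Systems: 2d+1 Are Necessary and Sufficient under a Lipschitz Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal embedding theorem represents every left-infinite orbit of a homeomorphism through a set of observables that does not depend on the map. We determine how far this extends to non-invertible maps. For each $L>1$, we construct $2d+1$ continuous observables of the past that embed the inverse-limit space of every $L$-Lipschitz surjection of the $d$-dimensional cube, and we prove that $2d$ cannot do so. If finitely many observables with continuous partial derivatives achieve this, their sensitivity to past inputs must grow with the delay at exponential rate at least $L$. Our construction attains that rate. In contrast, every finite tanh network with the unique solution property fails to causally embed some $L$-Lipschitz map. Without a bound on the Lipschitz constant, no finite set of continuous observables suffices.

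## 1 Introduction

Anyone who builds a model from data has to choose the observables before knowing the law that generated the data. This is why the Takens delay embedding theorem [2] is so useful. For a generic diffeomorphism of a compact $d$-dimensional manifold and a generic observation, the same recipe of $2d+1$ delay coordinates recovers the state.

When a map $T:U\to U$ is not invertible, the present state does not determine the past. The object to be reconstructed is then the *inverse-limit space* $\widehat U_T$ of all left-infinite orbits. Delay theorems for non-invertible maps are available [3, 4], but a finite delay window cannot distinguish two orbits that merged before the window opened.

The state of a reservoir computer depends on the whole input history, so one might hope that it does better. Manjunath, de Clercq and Steynberg [1] consider the map $H_2$ that sends a history to two successive states of a driven system. Under two conditions on the driven system, their causal embedding theorem shows that $H_2$ embeds $\widehat U_T$ for every homeomorphism $T$. Since $H_2$ does not involve $T$, they propose it as a universal observable for dynamical systems on $U$. For non-invertible $T$, however, the theorem gives only a semi-conjugacy. The later forecasting theory in [6] assumes invertibility throughout.

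More is known when the embedding may depend on the map. By a theorem of Isbell [7], an inverse limit of compact subsets of $\mathbb R^d$ embeds in $\mathbb R^{2d}$. Barge and Martin [8] realize inverse limits of interval maps as planar attractors, and Boyland, de Carvalho and Hall [9] do so continuously along parameterized families. All these embeddings are built from $T$. We ask for a single function of the history that serves for every $T$ in a class, and we know of no earlier such function for the class of all maps with a given Lipschitz bound.

For surjections of $U=[-1,1]^d$, the least number of real continuous observables turns out to be as follows.

| Class of maps | Least number of observables |
|---|---|
| Lipschitz constant at most $1$ | $d$ (elementary) |
| Lipschitz constant at most $L$, for any fixed $L>1$ | $2d+1$ (Theorems 1 and 2) |
| All Lipschitz maps | no finite number (Theorem 5) |

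Thus a Lipschitz bound can replace invertibility, and universality costs exactly one observable more than Isbell's bound. The observables depend on $L$, but their number does not.

There is a second cost. For finitely many universal observables with continuous partial derivatives, the derivative with respect to the input $m$ steps ago must reach size $L^{m-o(m)}$ for infinitely many $m$, and this is sharp (Theorems 1 and 3). The same argument shows that $H_2$ is not universal for any $L>1$ when the driven system has the unique solution property, is $C^1$, and maps a compact Euclidean state space into its interior (Theorem 4). This covers the networks of [1], whatever their size. Our observables are functions of the input history, and we do not claim that a finite-dimensional driven system generates them.

## 2 Realizing Pairs of Histories with Lipschitz Maps

Throughout, $U=[-1,1]^d$ carries the Euclidean norm and $e$ is the first unit vector. We write a left-infinite sequence as $a=(\ldots,a_2,a_1)$, where $a_m\in U$ is the input $m$ steps ago. The space $\overleftarrow U$ of these histories is compact in the product topology. For a continuous surjection $T:U\to U$, let
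$$\widehat U_T=\{a\in\overleftarrow U: T(a_{m+1})=a_m\text{ for all }m\ge1\}.$$
The map $\widehat T(a)=(\ldots,a_2,a_1,T(a_1))$ is a homeomorphism of $\widehat U_T$.

Let $\mathcal T_L$ be the class of $L$-Lipschitz surjections of $U$. A set of $N$ *observables* is a continuous map $H:\overleftarrow U\to\mathbb R^N$. It is *universal* for a class of maps if it is injective on $\widehat U_T$ for each $T$ in the class. By compactness, $H$ then conjugates $\widehat T$ to a homeomorphism of $H(\widehat U_T)$, and the next input is a continuous function of $H(a)$.

**Example with $L=1$.** A $1$-Lipschitz surjection of a compact metric space is an isometry, so $H(a)=a_1$ is universal for $\mathcal T_1$. Taking $T$ to be the identity shows that fewer than $d$ observables cannot suffice.

Call a pair of histories $(a,b)$ *$\Lambda$-admissible* if $a\ne b$ and
$$|a_m-b_m|\le\Lambda\,|a_{m+1}-b_{m+1}|\qquad\text{for all }m\ge1.$$
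Such histories differ at all sufficiently large $m$. Any two distinct points of $\widehat U_T$ with $T\in\mathcal T_L$ form an $L$-admissible pair. Conversely, admissible pairs become pairs of orbits once different times are moved to different places.

**Lemma 1.** *Let $1<\mu<L$. For sufficiently small $\rho>0$, the formula*
$$(\iota a)_m=\mu^{-m}\big(\tfrac12e+\rho a_m\big)$$
*defines a continuous injection $\iota:\overleftarrow U\to\overleftarrow U$ with the following property. If $(a,b)$ is $\Lambda$-admissible and $\Lambda\ge L/\mu$, then $\iota a,\iota b\in\widehat U_T$ for some $T\in\mathcal T_{\mu\Lambda}$.*

**Proof.** Put $c=(1-1/\mu)/4$. Choose $\rho$ with $\rho\sqrt d\le c/2$ and $\mu(1+4\rho\sqrt d/c)\le L$. For $m\ge2$, let $E_m=\{(\iota a)_m,(\iota b)_m\}$. This set is at distance at least $c\mu^{-m}$ from $\partial U$ and from every $E_k$ with $k>m$.

Define $f(u)=\mu u$ on $\partial U$. On $E_m$, let $f$ send $(\iota a)_m$ to $(\iota a)_{m-1}$ and $(\iota b)_m$ to $(\iota b)_{m-1}$. By admissibility, $f$ is well defined and $\mu\Lambda$-Lipschitz on $E_m$. Also, $|f(u)-\mu u|\le2\rho\sqrt d\,\mu^{1-m}$ on $E_m$. Hence, for $u\in E_m$ and $v\in\partial U\cup\bigcup_{k>m}E_k$,
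$$|f(u)-f(v)|\le\mu|u-v|+4\rho\sqrt d\,\mu^{1-m}\le L|u-v|.$$

By Kirszbraun's theorem [11], $f$ extends to a $\mu\Lambda$-Lipschitz map $U\to\mathbb R^d$. Its boundary values give it degree one over every point of $U$, so its image contains $U$. Let $T$ be this extension followed by the nearest-point projection onto $U$. $\blacksquare$

In particular, if $H$ is universal for $\mathcal T_L$, then $H\circ\iota$ separates all $(L/\mu)$-admissible pairs.

## 3 Embedding the Inverse-limit Systems with 2d+1 Observables

We use successive approximation, as is classical for embedding inverse limits [7]. At each stage we record one older input in the $d+1$ directions normal to the input recorded last. The record has a very small amplitude and a very large derivative, in the spirit of Nash's construction [10]. The small amplitude preserves the separations already achieved. The large derivative ensures that, for nearby admissible pairs, the oldest recorded input outweighs all the others. This frees $d+1$ directions for the next stage.

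**Lemma 2.** *For each $R>0$ there is a smooth injection $\gamma:U\to\mathbb R^{d+1}$ with $|\gamma|\le1$ and $R|v|\le|D\gamma(y)v|\le4^dR|v|$ for all $y,v$.*

**Proof.** Let $S=2^dR$. Given $\eta>0$, take a smooth embedded unit-speed arc $c:[-S,S]\to(-\eta,\eta)^2$, for instance a spiral. For small $\eta'\le\eta$, the map $(s,t)\mapsto c(s)+tc'(s)^\perp$ embeds $[-S,S]\times[-\eta',\eta']$ in $[-\eta,\eta]^2$, and its derivative has singular values in $[\frac12,2]$. Applied to two coordinates, it gives an embedding
$$[-S,S]^k\times[-\eta',\eta']^{d+1-k}\longrightarrow[-S,S]^{k-1}\times[-\eta,\eta]^{d+2-k}.$$
Choose these maps successively for $k=1,\ldots,d$, starting with $\eta=(d+1)^{-1/2}$ and using each $\eta'$ as the next $\eta$. Let $\gamma(y)$ be the image of $(Sy,0)$ under their composition. $\blacksquare$

We write $\partial_mH$ for the derivative with respect to $a_m$, and $\|\partial_mH\|$ for the supremum of its operator norm.

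**Theorem 1. (Universal Embedding Theorem.)** *For every $L\ge1$ there is a continuous map $H:\overleftarrow U\to\mathbb R^{2d+1}$ that separates all $L$-admissible pairs. In particular, $H$ is universal for $\mathcal T_L$. Its partial derivatives exist, are continuous, and satisfy $\|\partial_mH\|\le mL^m+1$.*

**Proof.** We construct delays $m_1<m_2<\cdots$ and smooth maps $\Phi_j:U^j\to\mathbb R^{2d+1}$. Let $K_j$ be the compact set of pairs $(x,x')\in U^j\times U^j$ with
$$|x_i-x_i'|\le L^{m_{i+1}-m_i}|x_{i+1}-x_{i+1}'|\qquad(1\le i<j).$$
We maintain two properties:

(a) $\Phi_j(x)\ne\Phi_j(x')$ whenever $(x,x')\in K_j$ and $x\ne x'$.

(b) $|\partial_j\Phi_j(x)v|\ge\big(1+L^{m_j}\sum_{i<j}\|\partial_i\Phi_j\|\big)|v|$ for all $x\in U^j$ and $v\in\mathbb R^d$.

Start with $m_1=1$ and $\Phi_1(x_1)=(x_1,0)$, and suppose that $\Phi_j$ has been constructed. By (b), the range of $\partial_j\Phi_j(x)$ has dimension $d$. Let $\Pi(x)$ be the orthogonal projection onto it. Since $U^j$ is contractible, there is a smooth family of linear isometries $\nu(x)$ from $\mathbb R^{d+1}$ onto $\ker\Pi(x)$.

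*A tube around $\Phi_j$.* We claim that there is $\epsilon>0$ such that
$$\Phi_j(x)+\nu(x)p=\Phi_j(x')+\nu(x')p',\qquad(x,x')\in K_j,\quad|p|,|p'|\le\epsilon \tag{1}$$
forces $x=x'$, and therefore $p=p'$.

Otherwise (1) has solutions with $x\ne x'$ along a sequence $\epsilon\to0$. By (a) and compactness, $|x-x'|\to0$. Applying $\Pi(x)$, which annihilates $\nu(x)$, gives
$$\Pi(x)\big(\Phi_j(x')-\Phi_j(x)\big)=\Pi(x)\big(\nu(x)-\nu(x')\big)p'.$$
On $K_j$ we have $|x_i-x_i'|\le L^{m_j}|x_j-x_j'|$ for all $i$. By (b) and Taylor's formula, the left side therefore has norm at least $|x_j-x_j'|-O(|x-x'|^2)$. The right side is $O(\epsilon|x-x'|)$. Since $|x-x'|\le jL^{m_j}|x_j-x_j'|$, this is a contradiction.

*The next stage.* By (a),
$$\delta_j=\min\{|\Phi_j(x)-\Phi_j(x')|:(x,x')\in K_j,\ |x-x'|\ge1/j\}>0.$$
Choose $0<\epsilon_j\le\epsilon$ with $\epsilon_j\le2^{-j-2}\min_{i\le j}\delta_i$. Make it small enough that $x\mapsto\epsilon_j\nu(x)p$ has derivative of norm at most $2^{-j}$ whenever $|p|\le1$. Put
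$$C_j=1+\sum_{i\le j}\big(\|\partial_i\Phi_j\|+1\big),$$
and choose $m_{j+1}>\max(m_j,4^dC_j)$. Take $\gamma$ from Lemma 2 with $R=C_jL^{m_{j+1}}/\epsilon_j$, and set
$$\Phi_{j+1}(x,y)=\Phi_j(x)+\epsilon_j\nu(x)\gamma(y).$$
Property (a) follows from the claim and the injectivity of $\gamma$. Moreover,
$$\|\partial_i\Phi_{j+1}-\partial_i\Phi_j\|\le2^{-j}\qquad(i\le j),\tag{2}$$
$$C_jL^{m_{j+1}}|v|\le|\partial_{j+1}\Phi_{j+1}\,v|\le m_{j+1}L^{m_{j+1}}|v|.\tag{3}$$
These inequalities give (b).

*The limit.* Define $H(a)=\lim_j\Phi_j(a_{m_1},\ldots,a_{m_j})$. The limit is uniform, so $H$ is continuous. By (2), each partial derivative also converges uniformly, and (2) and (3) give the stated bound.

Let $(a,b)$ be $L$-admissible. The samples $x=(a_{m_i})_{i\le j}$ and $x'=(b_{m_i})_{i\le j}$ form a pair in $K_j$. Their distance is nondecreasing in $j$ and eventually positive, so it is at least $1/j$ for some $j$. For this $j$,
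$$|H(a)-H(b)|\ge\delta_j-2\sum_{k\ge j}\epsilon_k\ge\delta_j/2>0.\qquad\blacksquare$$

Only admissibility was used. The same $H$ therefore embeds the inverse limit of every $L$-Lipschitz surjection of every compact subset of $U$, such as an unknown attractor.

## 4 Failure of 2d Observables

By Isbell's theorem, no single inverse-limit space can rule out $2d$ observables. We use a family of histories that are constant on four consecutive blocks of time, and compare two continua in one level set of the observables.

We need two facts about the Brouwer degree. Let $D\subset\mathbb R^n$ be a compact convex neighbourhood of $0$ with $D=-D$.

1. *Borsuk's theorem* [12]. A continuous odd map $D\to\mathbb R^n$ with no zero on $\partial D$ has odd degree.
2. *Leray–Schauder continuation* [13]. Let $\Psi:[0,\frac12]\times D\to\mathbb R^n$ be continuous, and suppose that $\Psi(0,\cdot)$ has no zero on $\partial D$ and has nonzero degree. Then a connected set of zeros of $\Psi$ joins $\{0\}\times D$ to $(\{\frac12\}\times D)\cup([0,\frac12]\times\partial D)$.

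**Theorem 2.** *For $L>1$, no continuous map $H:\overleftarrow U\to\mathbb R^{2d}$ is universal for $\mathcal T_L$.*

**Proof.** Suppose that $H$ is universal. By Lemma 1, $\Theta=H\circ\iota$ separates all $1$-admissible pairs. On a compact set of such pairs, $|\Theta(a)-\Theta(b)|$ has a positive minimum. By uniform continuity, for all large $n$ these pairs remain separated however their terms with $m>n$ are changed.

*Choice of the blocks.* Let $B$ be the closed unit ball of $\mathbb R^d$, and let $x\in[0,\frac12]$ and $y,z,w\in B$. We write $\Delta$ for the difference of a parameter between the two members of a pair. Apply the observation above three times.

- Obtain $n_1$ from the pairs of constant histories $xe$ with $|\Delta x|\ge\frac14$.
- Obtain $n_2>n_1$ from the histories equal to $xe$ up to $n_1$ and to $y$ thereafter, using the pairs with $|\Delta x|\le\frac14\le|\Delta y|$.
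- Obtain $n_3>n_2$ from the histories equal to $xe$ up to $n_1$, then to $y$ up to $n_2$, and to $z$ thereafter, using the pairs with $|\Delta x|\le|\Delta y|\le\frac14\le|\Delta z|$.

Let $[x,y,z,w]$ be the history with values $xe,y,z,w$ on the blocks $[1,n_1]$, $(n_1,n_2]$, $(n_2,n_3]$, $(n_3,\infty)$. If two such histories have the same image under $\Theta$, then:

(i) $|\Delta x|<\frac14$ and $|\Delta y|<\frac14$.

(ii) If $|\Delta z|\ge\frac14$, then $|\Delta y|<|\Delta x|$.

(iii) If $|\Delta w|=2$, then $|\Delta x|\le|\Delta y|\le|\Delta z|$ does not hold.

The first two statements follow from the choice of the blocks. The third holds because the pair would otherwise be $1$-admissible.

*Two continua in one level set.* On $[0,\frac12]\times D$, where $D=B\times B\subset\mathbb R^{2d}$, define
$$\Psi_\pm(x,y,\zeta)=\Theta\big[x,y,(\tfrac12+x)\zeta,\pm e\big]-\Theta[0,0,0,e].$$
For $t\in[0,1]$ and $w\in B$, consider the map
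$$(y,\zeta)\longmapsto\Theta[0,y,\zeta/2,w]-\Theta[0,-ty,-t\zeta/2,e].$$
It has no zero on $\partial D$, because (i) excludes $|y|=1$ and (ii) excludes $|\zeta|=1$. It is odd when $(t,w)=(1,e)$, and it equals $\Psi_\pm(0,\cdot)$ when $(t,w)=(0,\pm e)$. Both maps $\Psi_\pm(0,\cdot)$ therefore have odd degree. Let $\Gamma_\pm$ be the connected sets of zeros given by continuation, and regard $x$, $y$ and $z=(\frac12+x)\zeta$ as functions on them.

Comparing with $[0,0,0,e]$, we see from (i) that $x<\frac14$ and $|y|<\frac14$ on $\Gamma_\pm$. So $\Gamma_\pm$ must reach $|\zeta|=1$. That is, it contains a point $q_\pm$ with
$$|z(q_\pm)|=\tfrac12+x(q_\pm).$$
It also contains a point $o_\pm$ with $x(o_\pm)=0$, and (ii) gives $|z(o_\pm)|<\frac14$.

*Comparison of the continua.* For $p\in\Gamma_-$, put
$$f(p)=x(q_+)-x(p)-|y(q_+)-y(p)|.$$
Since $|z(q_+)-z(o_-)|\ge\frac14$, statement (ii) gives $f(o_-)>0$. If $f(p)=0$ for some $p$, the pair $q_+,p$ satisfies
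$$|\Delta x|=|\Delta y|=x(q_+)-x(p)\le|z(q_+)|-|z(p)|\le|\Delta z|,$$
which contradicts (iii). By connectedness, $f>0$ on $\Gamma_-$, and hence $x(q_+)>x(q_-)$. Exchanging the two signs gives $x(q_-)>x(q_+)$, a contradiction. $\blacksquare$

## 5 Sensitivity to the Remote Past

The derivatives in Theorem 1 grow with the delay. We now show that adding more observables cannot lower the rate of growth.

**Theorem 3. (Sharp Sensitivity Bound.)** *Let $L>1$ and $N<\infty$. If $H:\overleftarrow U\to\mathbb R^N$ is universal for $\mathcal T_L$ and has continuous partial derivatives, then*
$$\limsup_{m\to\infty}\|\partial_mH\|^{1/m}\ge L.$$
*Equality holds for the observables of Theorem 1.*

The proof rests on two lemmas. The first applies Ramsey's theorem to determinants, a technique also used for sequences of points in [14].

**Lemma 3.** *If $t_n\to0$ in $\mathbb R^N$, there are $p\ge0$, indices $n_0<\cdots<n_p$ and nonzero reals $\beta_0,\ldots,\beta_p$ such that $\sum_i\beta_it_{n_i}=0$ and $|\beta_{i+1}|\ge3|\beta_i|$ for all $i<p$.*

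**Proof.** Let $E$ be a subspace of least dimension $p$ that contains $t_n$ for infinitely many $n$. If $p=0$, take $t_{n_0}=0$ and $\beta_0=1$. Otherwise, each proper subspace of $E$ contains only finitely many terms. We can thus choose inductively an infinite index set $I$ such that any $p$ of the vectors $t_n$, $n\in I$, form a basis of $E$. For $n_0<\cdots<n_p$ in $I$, Cramer's rule gives a relation with nonzero coefficients
$$\beta_i=(-1)^i\det\nolimits_E(t_{n_j}:j\ne i).$$

Suppose that none of these relations has the required growth. Colour each tuple by the least $i$ with $|\beta_{i+1}|<3|\beta_i|$. By Ramsey's theorem, we may shrink $I$ to an infinite set whose tuples all have the same colour $i$. Let $n_0,\ldots,n_{i-1}$ be its first $i$ elements. The nonzero functional
$$\ell=\det\nolimits_E(t_{n_0},\ldots,t_{n_{i-1}},\,\cdot\,,t_{n_{i+2}},\ldots,t_{n_p})$$
satisfies $|\ell(t_{n_i})|<3|\ell(t_{n_{i+1}})|$ for every allowed choice of $n_i,n_{i+1}$. Normalize $\ell$, send $n_{i+2},\ldots,n_p$ to infinity if these indices are present, and take a subsequential limit. We obtain a nonzero functional $\ell$ on $E$ with $|\ell(t_j)|\le3|\ell(t_k)|$ for all $j<k$ in $I$ beyond its first $i$ elements. Letting $k\to\infty$ puts infinitely many terms in $\ker\ell$, which contradicts the choice of $E$. $\blacksquare$

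Let $Q=[-1,1]^{\mathbb N}$, identified with the histories whose terms are multiples of $e$. A *box starting at $n$* is a product $Z=\prod_mJ_m\subset Q$ of closed intervals, where $J_m$ is a point for $m<n$, is nondegenerate for $m\ge n$, and is the same interval for all large $m$.

**Lemma 4.** *Let $\Theta:Q\to\mathbb R^N$ be continuous, with continuous partial derivatives satisfying $\sum_m\|\partial_m\Theta\|<\infty$. For each $\Lambda>1$, there is a $\Lambda$-admissible pair with $\Theta(a)=\Theta(b)$.*

**Proof.** Let $\kappa_n(a)=\dim\operatorname{span}\{\partial_m\Theta(a):m\ge n\}$. This is lower semicontinuous in $a$ and nonincreasing in $n$. Choose a box $Z$, starting at some $n$, for which $k=\max_Z\kappa_n$ is least. Let $Z^*$ be the product of the closed middle thirds of its intervals.

For $j\ge n$, the set $\{a\in Z^*:\kappa_j(a)\ge k\}$ is open in $Z^*$. It is also dense. Indeed, every nonempty open subset of $Z^*$ contains a box starting at some $j'\ge j$, and by minimality that box has a point with $\kappa_{j'}\ge k$. Baire's theorem gives $a\in Z^*$ with $\kappa_j(a)=k$ for all $j\ge n$.

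Apply Lemma 3 to $t_j=\sum_{m\ge j}\partial_m\Theta(a)$, $j\ge n$, and put $s_m=\sum_{i:\,n_i\le m}\beta_i$. Then
$$\sum_ms_m\,\partial_m\Theta(a)=0.$$
The sequence $s$ is bounded and vanishes for $m<n_0$. Its modulus is nondecreasing, because
$$|\beta_0+\cdots+\beta_i|\le\tfrac32|\beta_i|\le|\beta_0+\cdots+\beta_{i+1}|.$$

Choose $k$ indices $m\ge n_0$ for which the vectors $\partial_m\Theta(a)$ are independent. Let $W$ be the finite-dimensional space spanned by $s$ and the corresponding unit sequences, with the supremum norm. For small $w\in W$ we have $a+w\in Z$. By summability, $w\mapsto\Theta(a+w)$ is $C^1$, with derivative $v\mapsto\sum_mv_m\partial_m\Theta(a+w)$. Its rank is at most $k$ and equals $k$ at $0$, so it is constant near $0$.

By the constant rank theorem, the level set through $0$ contains a curve tangent to $s$. Hence there are histories $b=a+\tau s+o(\tau)$ in $a+W$ with $\Theta(b)=\Theta(a)$, as $\tau\downarrow0$. They agree with $a$ for $m<n_0$. For $m\ge n_0$ we have $|s_m|\ge|\beta_0|$, and so $|b_m-a_m|=\tau|s_m|(1+o(1))$ uniformly in $m$. For small $\tau$, the pair $(a,b)$ is $\Lambda$-admissible. $\blacksquare$

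**Proof of Theorem 3.** If the upper limit is less than $L$, choose $\mu\in(1,L)$ larger than it. Then $\Theta=H\circ\iota|_Q$ satisfies $\|\partial_m\Theta\|\le\rho\mu^{-m}\|\partial_mH\|$, which is summable. Lemma 4 with $\Lambda=L/\mu$ now contradicts Lemma 1. The equality follows from the bound in Theorem 1. $\blacksquare$

**Smooth driven systems.** We recall the setting of [1]. A driven system is a continuous map $g:U\times X\to X$, with $X$ a compact metric space. It has the *unique solution property* (USP) if each bi-infinite input admits exactly one bi-infinite solution of $x_{n+1}=g(u_n,x_n)$. In that case, state trajectories approach the solution uniformly in the initial state [5, Theorem 1]. There is also a continuous map $h:\overleftarrow U\to X$ with $h(a)=g(a_1,h(ra))$, where $r$ deletes the most recent input [5, Lemma 5]. The observable of [1] is $H_2(a)=(h(ra),h(a))$.

**Theorem 4.** *Let $X\subset\mathbb R^N$ be compact. Let $g$ have the USP, be $C^1$ on a neighbourhood of $U\times X$, and map $U\times X$ into the interior of $X$. For every $L>1$, there is $T\in\mathcal T_L$ such that $H_2$ is not injective on $\widehat U_T$.*

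**Proof.** The iterates of $g(0,\cdot)$ converge uniformly to the interior fixed point $x^*=h(\ldots,0,0)$, so $x^*$ is Lyapunov stable. A fixed point of a $C^1$ map with an eigenvalue outside the closed unit disc is unstable. Thus $D_xg(0,x^*)$ has spectral radius at most $1$. Fix $1<\mu'<\mu<L$ and a norm in which $\|D_xg(0,x^*)\|<\mu'$.

The chain rule gives
$$\partial_mh(a)=D_xg(a_1,h(ra))\cdots D_xg(a_{m-1},h(r^{m-1}a))\;D_ug(a_m,h(r^ma)).$$
Consider the set of histories with $|a_j|\le\mu^{-j}$ for all $j$. It contains $\iota(Q)$ and is mapped into itself by $r$. On this set, $(a_j,h(r^ja))\to(0,x^*)$ uniformly, so $\partial_mH_2=O((\mu')^m)$ there. Hence $H_2\circ\iota|_Q$ has summable partial derivatives. Apply Lemma 4 with $\Lambda=L/\mu$, and then Lemma 1. $\blacksquare$

**Example of a recurrent neural network.** The networks in [1] have the form $g(u,x)=(1-\lambda)x+\lambda\tanh(Au+\alpha Bx)$ with $0<\lambda\le1$. They map $[-1,1]^N$ into its interior, so Theorem 4 applies whenever they have the USP.

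Suppose also that $g(\cdot,x)$ is injective for every $x$, which is the state-input invertibility of [1]. Then $H_2$ semi-conjugates $\widehat T$ to a map $G_T$ on $H_2(\widehat U_T)$. For the two histories in Theorem 4, choose $j$ with $a_j\ne b_j$. The points $H_2(r^{j-1}a)$ and $H_2(r^{j-1}b)$ are distinct, and $G_T^{j-1}$ sends both to $H_2(a)$. So $G_T$ is not injective, and no map at all conjugates it to $\widehat T$. The forecasting readout of [1] still exists. What is lost is information about the past.

## 6 Necessity of a Lipschitz Bound

Finally, we show that the observables in Theorem 1 must depend on $L$. Without derivatives, we replace the rank in Lemma 4 by homological codimension [15, 16].

For a closed subset $F$ of a box $Z$ and a relatively open $V\subset Z$, write $\mathsf H_i(V|F)$ for the singular homology of the pair $(V,V\setminus F)$ with coefficients in $\mathbb Z_2$. Let $\operatorname{cd}(F,Z)$ be the least $i$ for which some $\mathsf H_i(V|F)$ is nonzero, or $\infty$ if there is none. In particular, $\operatorname{cd}(Z,Z)=0$ and $\operatorname{cd}(\emptyset,Z)=\infty$. The following properties are versions of results in [16], and we prove them in the Appendix.

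- **(C1)** A finite union of closed sets of codimension at least $k$ has codimension at least $k$.
- **(C2)** If all fibres of a continuous map $F\to\mathbb R^p$ have codimension at least $k+p$ in $Z$, then $\operatorname{cd}(F,Z)\ge k$.
- **(C3)** If the box $Z_0$ is obtained by fixing the first $p$ free coordinates of $Z$, and $F\subset Z_0$, then $\operatorname{cd}(F,Z)\ge\operatorname{cd}(F,Z_0)+p$.

**Theorem 5.** *For $N<\infty$, no continuous map $H:\overleftarrow U\to\mathbb R^N$ is universal for the class of all Lipschitz surjections of $U$.*

**Proof.** Take $\iota$ from Lemma 1 with $\mu=2$ and $L=3$, and put $\Theta=H\circ\iota|_Q$. It suffices to find a pair in one fibre of $\Theta$ that is $\Lambda$-admissible for some $\Lambda$.

Choose a box $Z$ and a fibre $F$ of $\Theta|_Z$ for which $k=\operatorname{cd}(F,Z)$ is least. By (C2) and $\operatorname{cd}(Z,Z)=0$, we have $k\le N$. Let $Z$ start at $n$, and let $J$ be its eventual interval. For large $M$, form boxes $Z'$ and $Z''$ by restricting all coordinates $m>M$ to the first and the last closed third of $J$, respectively.

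Take a nonzero class in some $\mathsf H_k(V|F)$, represented by a chain $\sigma$. The straight-line deformation retraction of $Z$ onto $Z'$ changes only the coordinates beyond $M$. For large $M$, it therefore keeps the compact support of $\sigma$ in $V$ and that of $\partial\sigma$ in $V\setminus F$. So the class comes from $\mathsf H_k(V\cap Z'\,|\,F\cap Z')$, and the same holds for $Z''$. Consequently,
$$F\cap Z'\ne\emptyset,\qquad\operatorname{cd}(F\cap Z'',Z'')\le k.\tag{4}$$

Pick $a\in F\cap Z'$. For $n\le m\le M$, let $F_m=\{b\in F\cap Z'':b_m=a_m\}$, and map $F_m$ to $\mathbb R^{m-n}$ by $b\mapsto(b_n,\ldots,b_{m-1})$. Each nonempty fibre of this map is a fibre of $\Theta$ in a box starting at $m+1$. By minimality it has codimension at least $k$ in that box. By (C3), it has codimension at least $k+m-n+1$ in $Z''$. Now (C2) gives $\operatorname{cd}(F_m,Z'')\ge k+1$.

By (C1) and (4), some $b\in F\cap Z''$ lies in none of $F_n,\ldots,F_M$. We then have $a_m=b_m$ for $m<n$, and $a_m\ne b_m$ for $n\le m\le M$. For $m>M$ we have $|a_m-b_m|\ge|J|/3$. Thus $\delta=\inf_{m\ge n}|a_m-b_m|$ is positive, and $(a,b)$ is $(2/\delta)$-admissible. $\blacksquare$

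## 7 Conclusions

Universal observables extend to non-invertible dynamics once a Lipschitz bound $L>1$ is fixed. On the $d$-cube, exactly $2d+1$ are needed. Among finite sets with continuous partial derivatives, the least possible growth rate of their sensitivity to the past is exactly $L$.

For the smooth driven systems of Theorem 4, the causal embedding theorem has no such extension. It covers $\mathcal T_1$, and its embedding conclusion fails within $\mathcal T_L$ for every $L>1$. We have not decided whether a finite-dimensional driven system that is merely continuous can be universal for a fixed $\mathcal T_L$ with $L>1$.

## 8 Appendix: Properties of the Codimension

**Proof of (C1).** For closed sets $F,F'$, the triple $(V,V\setminus F,V\setminus(F\cup F'))$ gives the exact sequence
$$\mathsf H_i(V\setminus F\,|\,F')\to\mathsf H_i(V|F\cup F')\to\mathsf H_i(V|F).$$
The outer groups vanish for $i<k$, so the middle one does too. $\blacksquare$

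**Proof of (C2).** By induction it suffices to treat a map $f:F\to\mathbb R$. Write $F_I=f^{-1}(I)$, and suppose that $0\ne\xi\in\mathsf H_i(V|F)$ with $i<k$. If a compact interval $I$ is bisected at $t$ into $I'$ and $I''$, we have the Mayer–Vietoris sequence
$$0=\mathsf H_{i+1}(V|F_{\{t\}})\to\mathsf H_i(V|F_I)\to\mathsf H_i(V|F_{I'})\oplus\mathsf H_i(V|F_{I''}).$$
Starting from an interval containing $f(F)$, we obtain nested intervals $I_j$, shrinking to a point $t^*$, such that $\xi$ has nonzero image in every $\mathsf H_i(V|F_{I_j})$. Singular chains have compact support, so the direct limit of these groups is $\mathsf H_i(V|F_{\{t^*\}})$. This group is therefore nonzero, contrary to the hypothesis. $\blacksquare$

**Proof of (C3).** It suffices to fix one coordinate. Write $Z=J\times Y$ and $F=\{t\}\times E$, with $J$ a nondegenerate interval. For open $V\subset Z$, let $V_t=\{y:(t,y)\in V\}$. The open sets $V$ and $J\times V_t$ meet $F$ in the same set. Excision and the Künneth formula give
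$$\mathsf H_i(V|F)\cong\mathsf H_i(J\times V_t\,|\,F)\cong\bigoplus_j\mathsf H_j(J\,|\,\{t\})\otimes\mathsf H_{i-j}(V_t|E).$$
Since $\mathsf H_0(J\,|\,\{t\})=0$, the right side vanishes for $i\le\operatorname{cd}(E,Y)$. $\blacksquare$

## References

[1] G. Manjunath, A. de Clercq and M. J. Steynberg. Universal set of observables for forecasting physical systems through causal embedding. arXiv:2105.10759.

[2] F. Takens. Detecting strange attractors in turbulence. *Lecture Notes in Math.* 898 (1981), 366–381.

[3] F. Takens. The reconstruction theorem for endomorphisms. *Bull. Braz. Math. Soc.* 33 (2002), 231–262.

[4] H. Kato. Takens-type reconstruction theorems of one-sided dynamical systems on compact metric spaces. arXiv:2009.01482.

[5] G. Manjunath. Embedding information onto a dynamical system. *Nonlinearity* 35 (2022); arXiv:2105.10766.

[6] L. Grigoryeva, J. Louw and J.-P. Ortega. Forecasting causal dynamics with universal reservoirs. arXiv:2405.02536.

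[7] J. R. Isbell. Embeddings of inverse limits. *Ann. of Math.* 70 (1959), 73–84.

[8] M. Barge and J. Martin. The construction of global attractors. *Proc. Amer. Math. Soc.* 110 (1990), 523–525.

[9] P. Boyland, A. de Carvalho and T. Hall. Inverse limits as attractors in parameterized families. *Bull. London Math. Soc.* 45 (2013); arXiv:1205.5660.

[10] J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.* 60 (1954), 383–396.

[11] M. D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* 22 (1934), 77–108.

[12] K. Deimling. *Nonlinear Functional Analysis.* Springer, 1985.

[13] J. Leray and J. Schauder. Topologie et équations fonctionnelles. *Ann. Sci. École Norm. Sup.* 51 (1934), 45–78.

[14] B. Bukh, P.-S. Loh and G. Nivasch. Classifying unavoidable Tverberg partitions. *J. Comput. Geom.* 8 (2017).

[15] R. J. Daverman and J. J. Walsh. Čech homology characterizations of infinite dimensional manifolds. *Amer. J. Math.* 103 (1981), 411–435.

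[16] T. Banakh, R. Cauty and A. Karassev. On homotopical and homological $Z_n$-sets. *Topology Proc.* 38 (2011), 29–82; arXiv:1002.2802.
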